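# Learning Linear Observers by Lagrangian Relaxation: The Worst-Case Error Ratio to the Kalman Filter Is Linear in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contracting observer can be learned from simulated data by minimizing a convex upper bound on its estimation error, obtained by Lagrangian relaxation. We study what this method returns as the data length tends to infinity. The setting is linear observers for a detectable discrete-time linear system of order $n$, driven by white process and measurement noise with positive-definite joint covariance. The learned gain converges, but for almost every stable system its limit is not the Kalman gain. The mean-square error of the limit is nevertheless at most $32n$ times that of the Kalman filter, whatever the time constants and noise levels. The worst-case ratio is at least $4n/\pi^2$, and for $n=1$ it is exactly $4/3$. The proofs rest on an exact formula for the optimized relaxation as a worst-case Galerkin approximation of the estimation error.

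## I. Introduction

When a state estimator is tuned by optimization, the natural cost is its estimation error and the natural constraint is stability. In general neither is convex in the estimator's parameters. A common response is to minimize a convex upper bound instead. The optimal value then certifies the resulting design, but does not reveal how much performance was given away.

Contraction analysis [1] supports such an approach for nonlinear systems. Following Megretski [2], Tobenkin, Manchester and Megretski [3] constructed convex sets of contracting models in implicit form, and bounded their simulation error by Lagrangian relaxation. An efficient algorithm for this bound is given in [4]. Manchester [5] carried the framework over to observer design: one searches a convex set of contracting observers for the one that minimizes the bound on a simulated noisy record. Convex sets of reduced-order observers were later given in [6].

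For linear systems, [5] benchmarks the learned observer against the Kalman filter. On random fourth-order systems, the median excess error falls from 8.4% with 50 training samples to 1.4% with 400. The search space contains the steady-state Kalman filter, and the training data contain the true state. It is therefore natural to ask: *does the excess vanish with enough data, and if not, how large can it be?*

The guarantees in [3]–[5] do not answer this. They state that the relaxation is a finite upper bound, and that it is exact on noise-free data. Consistency with noise was obtained in [7] for a modified identification method using repeated experiments. Other procedures for learning a Kalman filter have consistency or sample-complexity guarantees [8]–[10], but they minimize different objectives. The closest result in spirit is that of Sou, Megretski and Daniel [11], whose relaxation for $H_\infty$ model reduction loses at most a factor linear in the model order. We are not aware of an earlier comparison between the minimizer of the Lagrangian bound and the optimal filter.

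In this paper we make that comparison for linear observers of detectable linear systems, with white noise of positive-definite covariance, in the limit of a long record. Let $\rho_n$ be the supremum, over such systems of order $n$, of the ratio of the learned observer's mean-square error to that of the Kalman filter. The contributions are:

1. We prove that the learned gain converges, and identify the quantity that its limit minimizes (Theorems 1 and 2).
2. We prove that $\rho_1=4/3$, and that in every dimension the limit differs from the Kalman gain for almost every stable system (Theorem 3 and Corollary 1).
3. We prove, as the main result (Theorems 4 and 5), that
$$
\frac{4}{\pi^2}\,n\;\le\;\rho_n\;\le\;32\,n .
$$

The upper bound cannot be obtained by showing that the relaxation is nearly tight. Already for $n=1$, it can overestimate the error of its own minimizer by an arbitrarily large factor. The proof works instead from the optimality conditions.

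## II. Preliminaries

### A. Notation

Transpose and conjugate transpose are written $X'$ and $X^*$. The Euclidean or Frobenius norm is $|X|$, the spectral norm is $\|X\|$, and $|a|_M^2=a'Ma$. A matrix is *stable* if its spectral radius is less than one. The standard basis vectors are $e_k$, and $\iota_t$ equals $1$ for $t=0$ and $0$ otherwise. Integrals are over the unit circle $|z|=1$ with normalized measure, and $\|\cdot\|_q$ is the corresponding $L^q$ norm of $|\cdot|$. Sums over $t$ without limits run over $\mathbb Z$.

### B. Observer Design and Learning

The true system is
$$
x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+Dw_t, \tag{1}
$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $w\in\mathbb R^m$. Known inputs cancel from the error dynamics and are omitted. Throughout the paper we assume:

- **A1.** The pair $(A,C)$ is detectable, and $S:=\begin{bmatrix}B\\D\end{bmatrix}\begin{bmatrix}B\\D\end{bmatrix}'>0$.
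- **A2.** The training noise satisfies $\frac1T\sum_{t=0}^{T-1}w_{t+k}w_t'\to\iota_kI$ for each $k\ge0$.

A2 holds almost surely for i.i.d. noise with zero mean and identity covariance.

The linear observers in the discrete-time set of [5] have the form
$$
E\hat x_{t+1}=F\hat x_t+Ky_t,\qquad F=EA-KC,
$$
where the second equation is the correctness condition. The parameter is $\theta=(E,K)$. The convex set $\Theta$ consists of those $\theta$ for which some $P>0$ satisfies the contraction condition
$$
E+E'-P-F'P^{-1}F\ge H. \tag{2}
$$
Here $H$ is any fixed matrix with $0<H\le I$.

Put $L=E^{-1}K$, $A_L=A-LC$ and $B_L=B-LD$. We call $L$ *stabilizing* if $A_L$ is stable. The steady-state mean-square error is then
$$
J(L)=\sum_{k\ge0}|A_L^kB_L|^2 .
$$
Under A1 it has a unique minimizer, the gain $L_{\rm KF}$ of the steady-state Kalman filter in one-step predictor form [12]. We write $J_{\rm KF}=J(L_{\rm KF})$.

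On the training record, the equation errors are $\epsilon_t=Ex_{t+1}-Fx_t-Ky_t=B_\theta w_t$, where $B_\theta=EB-KD$. The method of [5] minimizes over $\Theta$ the convex, possibly infinite-valued function
$$
\hat J_T(\theta)=\frac1T\sup_{\Delta:\,\Delta_0=0}\sum_{t=1}^{T}\Big[|\Delta_t|^2-2\Delta_t'(E\Delta_t-F\Delta_{t-1}-\epsilon_{t-1})\Big]. \tag{3}
$$
Taking $\Delta=x-\hat x$ shows that (3) bounds the empirical mean-square error when $\hat x_0=x_0$.

### C. Three Standard Inequalities

If $X$ is symmetric and $-M\le X\le M$, then polarization and rescaling give
$$
|a'Xb|\le|a|_M|b|_M . \tag{4}
$$

For a square-summable vector sequence $d$, we have $2|d_0|^2\le\sum_t\big||d_t|^2-|d_{t-1}|^2\big|$. Cauchy–Schwarz then gives the discrete Agmon inequality
$$
4|d_0|^4\le\sum_t|d_t-d_{t-1}|^2\;\sum_t|d_t+d_{t-1}|^2 . \tag{5}
$$

Let $\Pi_+$ delete the negative Fourier coefficients of a function on the circle. Its norm on scalar $L^q$, $1<q<\infty$, is $1/\sin(\pi/q)$ [13]. By the Marcinkiewicz–Zygmund theorem [14], the same bound holds for functions with values in a Hilbert space. Thus, for matrix-valued $X$,
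$$
\|\Pi_+X\|_{4/3}\le\sqrt2\,\|X\|_{4/3}. \tag{6}
$$

## III. Learning from a Long Record

### A. The Limiting Bound

Let $H_0=E+E'-I$ and
$$
\mathcal H(z)=H_0-zF-\bar zF' .
$$
This is the symbol of the operator $(\mathcal H\Delta)_t=H_0\Delta_t-F\Delta_{t-1}-F'\Delta_{t+1}$. Let $\Theta^\circ$ be the open convex set of $\theta$ for which $\mathcal H(z)>0$ on the circle. For $\theta\in\Theta^\circ$ define
$$
R=\int\mathcal H(z)^{-1},\qquad \hat J(\theta)=\operatorname{tr}B_\theta'RB_\theta . \tag{7}
$$

Every stabilizing gain is represented in $\Theta^\circ$. Indeed, let $Q-A_L'QA_L=I$. Then $\theta=(Q,QL)$ gives $\mathcal H(z)=(I-zA_L)^*Q(I-zA_L)>0$.

For the converse we use the matrix
$$
\mathcal M(P)=\begin{bmatrix}P&-F\\-F'&H_0-P\end{bmatrix}.
$$
The next lemma is a version of the classical construction of extremal storage functions [15].

**Lemma 1.** *Let $\theta\in\Theta^\circ$. There is a $P>0$ such that*
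$$
\pm\tfrac12\begin{bmatrix}R^{-1}&0\\0&-R^{-1}\end{bmatrix}\le\mathcal M(P). \tag{8}
$$
*Moreover $\theta\in\Theta$, the gain $L$ is well defined and stabilizing, and*
$$
J(L)\le\operatorname{tr}B_\theta'P^{-1}B_\theta . \tag{9}
$$

*Proof.* The form $\sum_t(d_t'H_0d_t-2d_t'Fd_{t-1})$ is uniformly positive on square-summable sequences. Minimize it subject to $d_0=a$. Let the minimum be $a'P_+a$ over sequences supported on $t\ge0$, and $a'\tilde Pa$ over sequences supported on $t\le0$.

Without a support restriction, the two halves decouple and the minimum is $a'(P_++\tilde P-H_0)a$. It also equals $a'R^{-1}a$, because $R$ is the diagonal block of $\mathcal H^{-1}$. Hence $P_-:=H_0-\tilde P$ satisfies $P_+-P_-=R^{-1}$.

Adding one term to an optimal one-sided sequence gives
$$
b'P_+b\le b'H_0b-2a'Fb+a'P_+a,\qquad a'\tilde Pa\le a'H_0a-2a'Fb+b'\tilde Pb .
$$
These inequalities say that $\mathcal M(P_\pm)\ge0$. In particular $P_-\ge0$, so $P=(P_++P_-)/2$ is positive definite and satisfies (8).

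By a Schur complement, $\mathcal M(P)\ge0$ is (2) with $H=I$. So $\theta\in\Theta$ and $E$ is invertible. Since $M:=E'P^{-1}E\ge E+E'-P$, we obtain $M-A_L'MA_L\ge I$. This gives stability and $J(L)\le\operatorname{tr}B_L'MB_L$, which is (9). ∎

### B. Convergence of the Learned Observer

**Theorem 1.** *The function $\hat J$ has compact sublevel sets in $\Theta^\circ$ and a positive-definite Hessian everywhere. It therefore has a unique minimizer $\theta_\infty$. For all large $T$ the function $\hat J_T$ has minimizers on $\Theta$, and any choice of them converges to $\theta_\infty$.*

We write $L_\infty$ for the gain of $\theta_\infty$ and call it the *learned gain*.

*Proof. Sublevel sets.* If $S\ge sI$ with $s>0$, then $B_\theta B_\theta'\ge s(EE'+KK')$. Also $R\ge H_0^{-1}\ge I/(2\|E\|)$. So $\hat J\to\infty$ as $|\theta|\to\infty$.

Next, $E+E'>I$ implies $EE'\ge I/4$, so $\hat J\ge\frac s4\int\operatorname{tr}\mathcal H^{-1}$. At a boundary point of $\Theta^\circ$ there is a unit vector $v$ for which the smooth non-negative function $v^*\mathcal H(z)v$ has a zero. Its reciprocal is then not integrable. By Fatou's lemma, $\hat J\to\infty$ at the boundary.

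*Hessian.* Let dots denote derivatives in a direction $(\dot E,\dot K)$. The second derivative of $\hat J$ is
$$
2\int\operatorname{tr}\Omega^*\mathcal H^{-1}\Omega,\qquad \Omega=\dot B_\theta-\dot{\mathcal H}\mathcal H^{-1}B_\theta .
$$
Suppose that $\Omega\equiv0$. Since $B_\theta$ has full row rank, $\Gamma:=\dot{\mathcal H}\mathcal H^{-1}$ is a constant real matrix. Then $\dot B_\theta=\Gamma B_\theta$, and $S>0$ gives $(\dot E,\dot K)=\Gamma(E,K)$.

The constant term of $\dot{\mathcal H}=\Gamma\mathcal H$ now reads $\Gamma E+E'\Gamma'=\Gamma H_0$. Thus $\Gamma H_0$ is symmetric, so $\Gamma$ is diagonalizable with real eigenvalues. The same equation can be written $\Gamma E'-E'\Gamma'=\Gamma$. If $\Gamma'v=\lambda v$, multiplying by $v'$ and $v$ gives $0=\lambda|v|^2$. Hence $\Gamma=0$, and the direction is zero.

*Convergence.* Fix $\theta\in\Theta^\circ$. Then $\hat J_T=\frac1T\vec\epsilon\,'\mathcal H_T^{-1}\vec\epsilon$, where $\vec\epsilon$ stacks the equation errors and $\mathcal H_T$ is the $T$-block Toeplitz section of $\mathcal H$. The spectra of all $\mathcal H_T$ and $\mathcal H(z)$ lie in one compact interval in $(0,\infty)$.

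For a polynomial $\psi$, the matrix $\psi(\mathcal H_T)$ agrees with the banded Toeplitz section of $\psi(\mathcal H)$ outside two corners of fixed size. A2 implies $|w_T|^2/T\to0$, so the corners are negligible and
$$
\tfrac1T\vec\epsilon\,'\psi(\mathcal H_T)\vec\epsilon\to\int\operatorname{tr}B_\theta'\psi(\mathcal H)B_\theta .
$$
Approximating the reciprocal function uniformly by polynomials gives $\hat J_T(\theta)\to\hat J(\theta)$.

By convexity, the convergence is uniform on compact subsets of $\Theta^\circ$ [16, Thm. 10.8]. Take any small closed ball around $\theta_\infty$. For large $T$, we have $\hat J_T>\hat J_T(\theta_\infty)$ on its boundary, and hence also outside it. The ball lies in $\Theta$, so minimizers exist and all lie in the ball. ∎

### C. What the Relaxation Minimizes

For a stabilizing gain, let
$$
\hat J_\star(L)=\min\{\hat J(E,EL):(E,EL)\in\Theta^\circ\}.
$$
The minimum is attained by Theorem 1, and $L_\infty$ minimizes $\hat J_\star$. We now eliminate $E$ from this expression.

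**Definition 1.** A *probe* of order $r$ is a sequence $\phi_t\in\mathbb C^{r\times m}$, $t\in\mathbb Z$, with $\sum_t\phi_t\phi_t^*=I$. We associate with it
$$
\Phi=\sum_t\phi_t\phi_{t-1}^*,\qquad \xi=\phi_0 .
$$

By Cauchy–Schwarz, $\|\Phi\|\le1$. In fact $\Phi$ is stable. If $a^*\Phi=\lambda a^*$ with $|a|=|\lambda|=1$, then $d_t=a^*\phi_t$ satisfies $\sum_t|d_t-\lambda d_{t-1}|^2=0$. This is impossible for a nonzero square-summable sequence.

For a stabilizing $L$, define
$$
h(L,\phi)=\sum_{k\ge0}A_L^kB_L\,\xi^*(\Phi^*)^k . \tag{10}
$$
This is the unique solution of $h=A_Lh\Phi^*+B_L\xi^*$. Equivalently, the sequence $\Delta_t=h\phi_t$ and its residual
$$
r_t=\Delta_t-A_L\Delta_{t-1}-B_L\iota_t
$$
satisfy $\sum_tr_t\phi_t^*=0$. So $\Delta$ is the Galerkin approximation, in the span of the probe, to the impulse response of the error system. Its energy is $|h|^2$.

**Theorem 2.** *For every stabilizing $L$,*
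$$
\hat J_\star(L)=\max_\phi|h(L,\phi)|^2, \tag{11}
$$
*where the maximum is over probes of all orders. If $\theta=(E,EL)$ attains $\hat J_\star(L)$, then there is a real maximizing probe of order $n$ for which $h=h(L,\phi)$ is invertible and*
$$
h\xi=RB_\theta,\qquad (E'-I)h=F'h\Phi . \tag{12}
$$
*If $\theta=\theta_\infty$, this probe also satisfies*
$$
h=Ah\Phi'+B\xi',\qquad Ch\Phi'+D\xi'=0 . \tag{13}
$$
*In particular, $h(L_\infty,\phi)=h(L_{\rm KF},\phi)$.*

*Proof.* For square-summable sequences $\Delta_t\in\mathbb C^{n\times m}$, let
$$
\mathcal L(\theta,\Delta)=\sum_t\big[|\Delta_t|^2-2\operatorname{Re}\operatorname{tr}\Delta_t^*Er_t\big].
$$
This is a concave quadratic in $\Delta$. Its maximum is $\hat J(\theta)$, attained at the real solution of $(\mathcal H\Delta)_t=B_\theta\iota_t$. For any probe, the choice $\Delta=h(L,\phi)\phi$ gives $\mathcal L=|h(L,\phi)|^2$, whatever $E$ is. This proves "$\ge$" in (11).

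Now let $\theta$ attain $\hat J_\star(L)$, and let $\Delta$ be the maximizer. The gradient of $\hat J$ equals that of $\mathcal L(\cdot,\Delta)$. Stationarity in $E$, with $L$ fixed, therefore gives $\sum_tr_t\Delta_t'=0$.

Since $\Delta_0=RB_\theta$ has full row rank, $h:=(\sum_t\Delta_t\Delta_t')^{1/2}$ is invertible. Put $\phi=h^{-1}\Delta$. This is a probe with $\sum_tr_t\phi_t'=0$. So $h=h(L,\phi)$ and $\hat J(\theta)=|h|^2$, which proves (11) and the first part of (12).

The equation for $\Delta$ can be written
$$
Er_t+(E'-I)\Delta_t-F'\Delta_{t+1}=0 .
$$
Multiplying by $\phi_t'$ and summing gives the second part of (12).

At $\theta_\infty$ we also have stationarity in $L$, which gives $\sum_t(C\Delta_{t-1}+D\iota_t)\Delta_t'=0$. This is the second equation in (13), and the first then follows from $h=A_Lh\Phi'+B_L\xi'$. Together they show that $h=A_Lh\Phi'+B_L\xi'$ for every gain $L$. ∎

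**Remark 1.** By (10) and (11), $\hat J_\star^{1/2}$ is a norm of the impulse response $(A_L^kB_L)_{k\ge0}$. The method thus performs optimal filtering exactly, but in this norm rather than the $H_2$ norm.

## IV. Comparison with the Kalman Filter

We study
$$
\rho_n=\sup\frac{J(L_\infty)}{J_{\rm KF}},
$$
where the supremum is over all systems (1) of order $n$ that satisfy A1, with any $p$ and $m$. We write $G_k=A_{L_{\rm KF}}^kB_{L_{\rm KF}}$, so that $J_{\rm KF}=\sum_k|G_k|^2$.

### A. First-Order Systems and Generic Inconsistency

Let $n=1$, and write $a=A_L$. Consider a real probe of order one with $\Phi=\zeta\in(-1,1)$. Inequality (5) gives $|\xi|^2\le\sqrt{1-\zeta^2}$. Equality holds for $\phi_t$ proportional to $\kappa^{|t|}B_L$, where $|\kappa|<1$ and $2\kappa/(1+\kappa^2)=\zeta$.

Since $h=B_L\xi'/(1-a\zeta)$, Theorem 2 yields
$$
\hat J_\star(L)=|B_L|^2\max_{|\zeta|<1}\frac{\sqrt{1-\zeta^2}}{(1-a\zeta)^2}. \tag{14}
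$$
For a maximizing probe, $\xi$ is a nonzero multiple of $B_L$. Differentiating (14) shows that $\zeta$ is determined by
$$
a=\frac{\zeta}{2-\zeta^2}. \tag{15}
$$
It follows that
$$
\frac{(1-a\zeta)^2}{1-a^2}=\frac{4(1-\zeta^2)}{4-\zeta^2},\qquad
\frac{\hat J_\star(L)}{J(L)}=\frac{4-\zeta^2}{4\sqrt{1-\zeta^2}} . \tag{16}
$$

The basic example has unit measurement-noise variance and process-noise variance $q>0$:
$$
B=[\sqrt q,\ 0],\qquad C=1,\qquad D=[0,\ 1]. \tag{17}
$$

**Theorem 3.** *We have $\rho_1=4/3$. For the system (17), the learned gain $L=A-a$ satisfies (15) and*
$$
L(1-A\zeta)=q\zeta, \tag{18}
$$
*and it differs from the Kalman gain whenever $A\ne0$.*

*Proof.* Take the probe of Theorem 2 at $\theta_\infty$. Evaluating $h$ with the learned gain gives
$$
h^2=\frac{J(L_\infty)(1-a^2)|\xi|^2}{(1-a\zeta)^2}.
$$
Evaluating it with the Kalman gain gives $h=\sum_kG_k\xi'\zeta^k$, so $h^2\le J_{\rm KF}|\xi|^2/(1-\zeta^2)$. By (16),
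$$
J(L_\infty)\le\frac{4}{4-\zeta^2}\,J_{\rm KF}<\frac43J_{\rm KF}.
$$

For (17), write $\xi=c[\sqrt q,\ -L]$ with $c\neq0$. Then (13) reads $h(1-A\zeta)=cq$ and $h\zeta=cL$, which gives (18).

The Riccati equation shows that the Kalman gain satisfies (18) with its own pole in place of $\zeta$. If the two gains coincide, then
$$
L=(q+AL)\zeta=(q+AL)a .
$$
Were $L\ne0$, we would have $\zeta=a$, so $\zeta=0$ by (15), a contradiction. Thus $L=0$. Then $a=0$, and so $A=0$.

For sharpness, fix $A>1$ and let $q\to0$. Since $L>A-1$, equation (18) forces $\zeta\to1/A$. By (16),
$$
J(L_\infty)=\frac{q+L^2}{1-a^2}\to\frac{4(A^2-1)}{4-A^{-2}} .
$$
Meanwhile $J_{\rm KF}\to A^2-1$. Letting $A\downarrow1$ gives the ratio $4/3$. ∎

**Corollary 1.** *Fix $n,p\ge1$. For Lebesgue-almost every $(A,C,S)$ with $A$ stable and $S>0$, we have $J(L_\infty)>J_{\rm KF}$. The same holds for almost every $(A,C)$ with $A$ stable when $S=I$.*

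*Proof.* Both parameter sets are open and connected. The function $\hat J$ depends on $B$ and $D$ only through $S$, and is jointly real-analytic in $\theta$ and $(A,C,S)$. By Theorem 1 and the implicit function theorem, $L_\infty$ is real-analytic in $(A,C,S)$. So is $L_{\rm KF}$, being given by the stabilizing Riccati solution. It suffices to find one system with $S=I$ for which they differ.

Take $A=\frac12e_1e_1'$ and $C=e_1e_1'$, with the appropriate dimensions. The problem is invariant under reversing the sign of all states and outputs except the first of each. By uniqueness, the matrices $E$ and $K$ of $\theta_\infty$ are block diagonal, and on such parameters $\hat J$ splits into a sum. The first block is (17) with $A=\frac12$ and $q=1$. The Kalman problem splits in the same way, so Theorem 3 applies. ∎

### B. An Upper Bound Depending Only on the Order

We first bound the learned error in terms of the optimal probe. We then estimate that bound through the identity $h=h(L_{\rm KF},\phi)$.

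**Lemma 2.** *Let $h,\Phi,\xi$ be given by Theorem 2 at $\theta_\infty$. If a Hermitian matrix $Y$ satisfies $Y\ge\xi\xi'$ and $\Phi Y\Phi'\le Y$, then*
$$
J(L_\infty)\le4\operatorname{tr}hYh' .
$$

*Proof.* Take $P$ from Lemma 1, and put $\Psi=h\Phi h^{-1}$ and $\Xi=R^{-1}P^{-1}R^{-1}$. By (12), $E'=I+F'\Psi$, so $H_0=I+F'\Psi+\Psi'F$. Therefore
$$
N:=\begin{bmatrix}\Psi\\I\end{bmatrix}'\mathcal M(P)\begin{bmatrix}\Psi\\I\end{bmatrix}=I-P+\Psi'P\Psi .
$$

Apply (4) and (8) to the vectors $(a,0)$ and $(b,0)$, and then to $(a,0)$ and $(\Psi b,b)$. This gives
$$
|a'R^{-1}b|\le2|a|_P|b|_P,\qquad |a'R^{-1}\Psi b|\le2|a|_P|b|_N .
$$
Maximizing over $a$, we obtain
$$
\Xi\le4P,\qquad\Psi'\Xi\Psi\le4N .
$$

Let $\tilde Y=hYh'\ge0$ and $Z=\tilde Y-\Psi\tilde Y\Psi'\ge0$. By (9) and (12),
$$
\begin{aligned}
J(L_\infty)&\le\operatorname{tr}\Xi h\xi\xi'h'\le\operatorname{tr}\Xi\tilde Y
=\operatorname{tr}\Psi'\Xi\Psi\tilde Y+\operatorname{tr}\Xi Z\\
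&\le4\operatorname{tr}N\tilde Y+4\operatorname{tr}PZ=4\operatorname{tr}\tilde Y .
\end{aligned}
$$
The last step uses $\operatorname{tr}PZ=\operatorname{tr}(P-\Psi'P\Psi)\tilde Y$. ∎

To construct $Y$ we use the functional calculus of a contraction [17]. For a probe of order $r$, let
$$
W=(I-\Phi^*\Phi)^{1/2},\qquad\Lambda(z)=W(I-z\Phi)^{-1}.
$$
On the circle, $\Lambda^*\Lambda$ is the Poisson kernel
$$
\Lambda^*\Lambda=(I-z\Phi)^{-1}+(I-\bar z\Phi^*)^{-1}-I .
$$
Hence $\int\Lambda^*\Lambda=I$, and $f(\Phi)=\int f(\bar z)\Lambda^*\Lambda$ for every bounded analytic function $f$ on the disc. By Cauchy–Schwarz, for every vector $b$,
$$
\max\{|f(\Phi)b|^2,\ |f(\Phi)^*b|^2\}\le\int|f(\bar z)|^2|\Lambda(z)b|^2 . \tag{19}
$$

The next lemma is the only place where the order enters the bound.

**Lemma 3.** *For every probe of order $r$, we have $\|\Lambda(z)\xi\|^2\le2\|\Lambda(z)\|$ on the circle. Consequently*
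$$
\int\|\Lambda\xi\|^4\le4r .
$$

*Proof.* Fix $z$ and a unit vector $a$. Put $b=\Lambda(z)^*a$ and $d_t=z^tb^*\phi_t$. Then $d_0=a^*\Lambda(z)\xi$ and $\sum_t|d_t|^2=|b|^2$. Also
$$
s^2:=\sum_t|d_t-d_{t-1}|^2=2\operatorname{Re}b^*(I-z\Phi)b .
$$
Since $b^*(I-z\Phi)=a^*W$, we have $s^2\le2|Wb|$. On the other hand,
$$
s^2=|(I-z\Phi)b|^2+|Wb|^2\ge|Wb|^2 .
$$
Thus $s\le2$. Now (5) gives $|d_0|^2\le s|b|\le2\|\Lambda(z)\|$, which is the pointwise claim. Finally, $\int\|\Lambda\|^2\le\operatorname{tr}\int\Lambda^*\Lambda=r$. ∎

**Theorem 4.** *For every system (1) of order $n$ satisfying A1,*
$$
J(L_\infty)\le32\,n\,J_{\rm KF}.
$$

*Proof.* Take the optimal probe at $\theta_\infty$, which has order $n$. Define the continuous functions
$$
\alpha(z)=\|\Lambda(z)\xi\|,\qquad\beta(z)=|\Lambda(z)h'| .
$$
For $\eta>0$, let $f$ be an outer function with
$$
|f(\bar z)|^2=\frac{\alpha(z)+\eta}{\beta(z)+\eta}.
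$$
Both $f$ and $1/f$ are bounded and analytic on the disc. Put
$$
c=\|f(\Phi)^{-1}\xi\|^2,\qquad Y=c\,f(\Phi)f(\Phi)^* .
$$
Then $Y\ge\xi\xi'$. Also $\Phi Y\Phi'\le Y$, because $f(\Phi)$ commutes with $\Phi$ and $\Phi\Phi'\le I$.

Applying (19) to $1/f$ and to $f$ gives
$$
c\le\int(\alpha+\eta)(\beta+\eta),\qquad|f(\Phi)^*h'|^2\le\int(\alpha+\eta)(\beta+\eta).
$$
Since $\operatorname{tr}hYh'=c\,|f(\Phi)^*h'|^2$, Lemma 2 with $\eta\to0$ yields
$$
J(L_\infty)\le4\Big(\int\alpha\beta\Big)^2\le4\|\alpha\|_4^2\,\|\beta\|_{4/3}^2 . \tag{20}
$$

By Theorem 2, $h'=\sum_k\Phi^k\xi G_k'$. Let $G(z)=\sum_kG_kz^k$. Comparing Fourier coefficients,
$$
\Lambda(z)h'=\sum_{j\ge0}z^j\sum_{k\ge0}W\Phi^{j+k}\xi G_k'=\Pi_+\big(\Lambda\xi G^*\big)(z).
$$
Hence, by (6) and Hölder's inequality,
$$
\|\beta\|_{4/3}\le\sqrt2\,\|\alpha\|_4\|G\|_2=\sqrt{2J_{\rm KF}}\,\|\alpha\|_4 .
$$
Substituting in (20) and using Lemma 3, we conclude that $J(L_\infty)\le8\|\alpha\|_4^4J_{\rm KF}\le32nJ_{\rm KF}$. ∎

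### C. A Lower Bound of the Same Order

Let $n\ge2$, put $\zeta_n=\cos^n(\pi/2n)$, and fix $0<\gamma<\zeta_n$. Let $U$ be the nilpotent shift, with $Ue_k=e_{k+1}$ for $k<n$ and $Ue_n=0$. For $0<\varepsilon<\frac12$, consider
$$
A=\varepsilon U,\quad B=[e_1,\ \varepsilon^nI],\quad C=\varepsilon^{1-n}e_n',\quad D=[-\gamma,\ 0]. \tag{21}
$$
This system is stable and satisfies A1.

The block $\varepsilon^nI$ serves only to make $S>0$. Without it, and writing $v$ for the first component of $w$, the system is a delay line with an echo:
$$
x_t=(v_{t-1},\ \varepsilon v_{t-2},\ \dots,\ \varepsilon^{n-1}v_{t-n})',\qquad y_t=v_{t-n}-\gamma v_t .
$$
For small $\varepsilon$, the task is to estimate $v_{t-1}$. The trivial estimate $\hat x=0$ has error close to one.

**Theorem 5.** *For the system (21), as $\varepsilon\to0$,*
$$
J(L_\infty)\to1,\qquad\limsup J_{\rm KF}\le1-\gamma^2 .
$$
*Consequently, for every $n\ge2$,*
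$$
\rho_n\ge\frac1{1-\cos^{2n}(\pi/2n)}\ge\frac{4n}{\pi^2}.
$$

*Proof. The Kalman error.* Try $L=-\gamma e_1$. In the coordinates $\varepsilon^{1-k}x_{t,k}$, the error dynamics have the stable matrix $U+\gamma e_1e_n'$, which does not depend on $\varepsilon$. They are driven by $(1-\gamma^2)e_1v$ and by further noise of size $O(\varepsilon)$. In the original coordinates only the first component survives as $\varepsilon\to0$, so
$$
J(L)\to(1-\gamma^2)^2\sum_{j\ge0}\gamma^{2j}=1-\gamma^2 .
$$

*The optimal value of the relaxation.* For $\theta=(I,0)$ we have $\mathcal H\ge(1-2\varepsilon)I$. Therefore
$$
\hat J_\star(L_\infty)\le\frac{1+n\varepsilon^{2n}}{1-2\varepsilon}=1+o(1). \tag{22}
$$

*An interpolation constraint.* For any stabilizing $L$, define
$$
g(z)=\sum_{k\ge0}g_kz^k=e_1'(I-zA_L)^{-1}(e_1+\gamma L),\qquad\bar g(\zeta)=\sum_{j\ge0}g_{jn}\zeta^j .
$$
Thus $g_k$ is the $(1,1)$ entry of $A_L^kB_L$, and $\bar g(\zeta)$ is the average of $g$ over the $n$th roots of $\zeta$.

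The vector $\chi=(1,\varepsilon z,\dots,(\varepsilon z)^{n-1})'$ satisfies $(I-zA_L)\chi=e_1+z^nL$. So $g(z)=1$ whenever $z^n=\gamma$, and hence
$$
\bar g(\gamma)=1 . \tag{23}
$$

*A family of probes.* Let $[t]\in\{1,\dots,n\}$ be the residue of $t$ modulo $n$. For $|\omega|=1$, define
$$
\phi_t=\omega^{-t}\cos\!\Big(\frac{\pi t}{2n}\Big)e_{[t]}e_1'\quad\text{for }|t|<n,\qquad\phi_t=0\quad\text{otherwise}.
$$
The weights at $t=k$ and $t=k-n$ are the cosine and sine of the same angle, so $\phi$ is a probe of order $n$. The cosine difference formula gives
$$
\xi=e_ne_1',\qquad\Phi=\bar\omega\cos(\pi/2n)\,(U+e_1e_n').
$$
By (10), the $(1,n)$ entry of $h(L,\phi)$ is $\bar g(\omega^n\zeta_n)$. Theorem 2 and the maximum principle now give
$$
\max_{|\zeta|\le\zeta_n}|\bar g(\zeta)|^2\le\hat J_\star(L). \tag{24}
$$

*Conclusion.* Take $L=L_\infty$ and let $\varepsilon\to0$. By (22) and (24), the functions $\bar g$ form a normal family on $|\zeta|<\zeta_n$, and every limit is bounded by one in modulus. By (23), every limit equals one at the interior point $\gamma$, so it is constant. Thus $g_0=\bar g(0)\to1$.

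Now $g_0^2\le J(L_\infty)\le\hat J_\star(L_\infty)$, where the second inequality follows by inserting the true impulse response in $\mathcal L$. Hence $J(L_\infty)\to1$, and $\rho_n\ge1/(1-\gamma^2)$. Finally, let $\gamma\uparrow\zeta_n$ and use
$$
1-\cos^{2n}(\pi/2n)\le n\sin^2(\pi/2n)\le\frac{\pi^2}{4n}. \qquad ∎
$$

The probes above use the mechanism of the quantum Zeno effect [18]. A right-angle rotation, carried out by $n$ successive projections, loses only a fraction $O(1/n)$ of the energy.

**Remark 2.** The process and measurement noises in (21) are correlated. This can be removed at the cost of making the system unstable. Let $L_0=BD'(DD')^{-1}$, and replace $(A,B,K)$ by $(A-L_0C,\ B-L_0D,\ K-EL_0)$. This leaves $F$ and $B_\theta$ unchanged, and hence also both errors. The new system has uncorrelated noises, so the lower bound on $\rho_n$ holds in that class too.

## V. Examples and Discussion

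Consider first a random walk observed in noise, that is, (17) with $A=1$. Equations (15) and (18) give
$$
L_\infty=\frac{(1-\zeta)(2+\zeta)}{2-\zeta^2},\qquad q=\frac{L_\infty(1-\zeta)}{\zeta}.
$$
As $q\to0$, we get $L_\infty\sim\sqrt{3q}$, whereas $L_{\rm KF}\sim\sqrt q$. The learned gain is therefore too large by a factor tending to $\sqrt3$, and the error ratio tends to $2/\sqrt3$. In the same limit, $\hat J_\star(L_\infty)/J(L_\infty)\to\infty$ by (16). Table I evaluates these closed-form expressions.

**Table I.** The random walk with unlimited training data.

| $\zeta$ | $q$ | $L_{\rm KF}$ | $L_\infty$ | $J(L_\infty)/J_{\rm KF}$ | $\hat J_\star(L_\infty)/J(L_\infty)$ |
|---|---|---|---|---|---|
| 0.5 | 0.714 | 0.560 | 0.714 | 1.046 | 1.08 |
| 0.9 | 0.0271 | 0.152 | 0.244 | 1.131 | 1.83 |
| 0.99 | 0.000296 | 0.0171 | 0.0293 | 1.152 | 5.35 |
| $\to1$ | $\to0$ | $\sim\sqrt q$ | $\sim\sqrt{3q}$ | $\to1.155$ | $\to\infty$ |

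The system (21) shows the opposite behaviour. There the relaxation is asymptotically tight at its minimizer. Yet the learned observer does no better, in the limit, than ignoring the measurements, while the Kalman filter can remove all but a fraction $O(1/n)$ of the variance. Thus the gap between the bound and the achieved error is not a reliable guide to suboptimality, in either direction.

The lower-bound systems are badly scaled and specially constructed, so Theorem 5 does not conflict with the small excess errors reported in [5] on random systems. Corollary 1 does show that, for generic stable systems, further data will not drive the excess to zero.

For linear systems with white noise, the bias is avoidable. One can minimize $\frac1T\sum_t|\epsilon_t|^2_{P^{-1}}$ subject to (2) with $H=I$. The limit of this cost is the right-hand side of (9), which equals $J(L)$ when $E=P=Q$, with $Q$ as in Section III-A. This is the standard extended LMI description of the $H_2$ norm [19], and it is minimized at the Kalman gain. Unlike (3), however, this cost need not bound the error on a given record.

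## VI. Conclusions

For detectable linear systems with nondegenerate white noise, learning a linear observer by Lagrangian relaxation converges to the filter that is optimal for a worst-case Galerkin norm. For almost every stable system this is not the Kalman filter. The worst-case ratio of mean-square errors is $4/3$ in dimension one, and lies between $4n/\pi^2$ and $32n$ in dimension $n$.

We have not determined the exact value of $\rho_n$ for $n\ge2$, or the rate of convergence in the data length. The upper bound uses both linearity and whiteness. Whether a guarantee independent of the contraction rate holds for coloured noise or for nonlinear systems is left open.

## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, 1998.

[2] A. Megretski, "Convex optimization in robust identification of nonlinear feedback," in *Proc. IEEE Conf. Decision and Control*, 2008.

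[3] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," *IEEE Trans. Automatic Control*, vol. 62, no. 7, 2017.

[4] J. Umenberger and I. R. Manchester, "Specialized interior point algorithm for stable nonlinear system identification," *IEEE Trans. Automatic Control*, 2019. arXiv:1803.01066.

[5] I. R. Manchester, "Contracting nonlinear observers: Convex optimization and learning from data," in *Proc. American Control Conf.*, 2018. arXiv:1711.08135.

[6] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," *IEEE Trans. Automatic Control*, 2022. arXiv:2012.06158.

[7] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Stable nonlinear identification from noisy repeated experiments via convex optimization," in *Proc. American Control Conf.*, 2013.

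[8] A. Tsiamis, N. Matni, and G. J. Pappas, "Sample complexity of Kalman filtering for unknown systems," arXiv:1912.12309.

[9] S. Talebi, A. Taghvaei, and M. Mesbahi, "Data-driven optimal filtering for linear systems with unknown noise covariances," arXiv:2305.17836.

[10] L. Simpson and M. Diehl, "Identification of a Kalman filter: consistency of local solutions," arXiv:2601.04198.

[11] K. C. Sou, A. Megretski, and L. Daniel, "A quasi-convex optimization approach to parameterized model order reduction," *IEEE Trans. Computer-Aided Design of Integrated Circuits and Systems*, vol. 27, no. 3, 2008.

[12] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice Hall, 1979.

[13] B. Hollenbeck and I. E. Verbitsky, "Best constants for the Riesz projection," *J. Functional Analysis*, vol. 175, no. 2, 2000.

[14] J. Marcinkiewicz and A. Zygmund, "Quelques inégalités pour les opérations linéaires," *Fundamenta Mathematicae*, vol. 32, 1939.

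[15] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, vol. 16, no. 6, 1971.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[18] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Mathematical Physics*, vol. 18, no. 4, 1977.

[19] M. C. de Oliveira, J. C. Geromel, and J. Bernussou, "Extended $H_2$ and $H_\infty$ norm characterizations and controller parametrizations for discrete-time systems," *Int. J. Control*, vol. 75, no. 9, 2002.
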